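# Wasserstein Projection Tests: Edgeworth Expansions of Every Order with Optimal Remainder

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein projection (WP) test rejects a moment restriction when it is expensive to transport the sample to a law that satisfies it. Lin, Blanchet, Glynn and Nguyen obtained a two-term expansion of the WP statistic and a size error $\widetilde O(n^{-1})$, assuming three derivatives, eight moments and Cramér's condition. We determine how far the null distribution can be expanded. If the moment function has $k\ge2$ derivatives and the sampling density has $s\ge0$, the distribution has a uniform expansion in powers of $n^{-1}$ with remainder $o(n^{-(k+s-1)/2})$. No Cramér condition is imposed, and any moment order above $k+s+1$ suffices. The remainder is optimal for every $k$ and $s$, and the moment threshold cannot be lowered. In particular, a Lipschitz Jacobian is enough for expansions of all orders when the density is smooth. We also expand the statistic itself to any order, and construct Bartlett-type corrections of any order for vector restrictions, with estimated coefficients.

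## 1 Introduction

A moment restriction $\mathbb E[h(X)]=0$ can be tested by asking how far the data must be moved before it holds. If $\mathbb Q_n$ is the empirical law and $\mathbb W_c$ the optimal transport cost, the answer is the WP distance
$$R_n=\inf\{\mathbb W_c(\mathbb Q_n,\mathbb P):\ \mathbb E_{\mathbb P}[h(X)]=0\}.$$
Quantiles of $nR_n$ serve as critical values for the test and as radii in Wasserstein distributionally robust optimization (DRO). This paper finds the order to which the null law of $nR_n$ can be expanded.

Blanchet, Kang and Murthy [8] derived the first-order limit. The closest work, and to our knowledge the most precise, is that of Lin, Blanchet, Glynn and Nguyen [14]. Their main theorem expands $nR_n$ with remainder $\widetilde O(n^{-1})$, where $\widetilde O$ hides powers of $\log n$. They deduce errors of that order for the null law and the plug-in test. For a scalar restriction with four derivatives and exponential moments, they reach $\widetilde O(n^{-3/2})$ by a correction with population coefficients. In related work, He and Lam [13] give Bartlett corrections for divergence-based DRO. Sauldubois [16] expands Wasserstein DRO values to any order in the radius, at a fixed reference law.

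The method of [14] approximates the statistic by a smooth function of sample means and applies classical Edgeworth theory [7, 9]. The Cramér and moment conditions of that theory can be relaxed [2, 3], but every further order still costs a derivative of $h$. The general theory of symmetric statistics does not avoid this: without additional structure it stops at $O(n^{-1})$ [6].

A formal calculation suggests that the cost is avoidable. In one dimension, the $j$th Taylor coefficient of the dual objective is a multiple of $\partial^{j-2}(h')^j$. Its mean under a density $f$ is $\pm\int(h')^jf^{(j-2)}$, so the derivatives can be moved from $h$ to $f$. We prove that this exchange is valid for the whole distribution of the statistic.

The paper makes four contributions.

1. We expand $nR_n$ to any order, without a density, Cramér condition or Slater condition. In the setting of [14, Theorem 3.1] the remainder is $O(n^{-1}\log^2n)$, which is optimal; see Theorem 3.1.
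2. We expand the null law with remainder $o(n^{-(k+s-1)/2})$, for fixed and for estimated critical values; see Theorems 3.2 and 3.4. Under the assumptions of [14], the size error $\widetilde O(n^{-1})$ becomes $c/n+o(n^{-1})$, and any moment order above four replaces eight.
3. We show that this remainder cannot be improved for any $(k,s)$; see Theorem 3.3.
4. We construct data-driven critical values with coverage error $o(n^{-(k-1)/2})$ for any fixed number of restrictions; see Theorem 3.6.

Several ingredients are borrowed. Schennach and Starck [17] treat the transport multiplier as the root of an estimating equation. Kac–Rice formulas for the law of such roots appear in [1, 18]. The use of projected points as coordinates, which involves only second derivatives, comes from tube formulas [11]. The parity argument follows [4], and recursive correction of critical values follows [12]. The new step is a radial integration by parts in which each observation spends derivatives of $h$ first and derivatives of $f$ afterwards.

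Section 2 gives the setting and Section 3 the results. Section 4 discusses their scope. The proofs are in the Supplementary Material.

## 2 Testing framework, first-order limit, and assumptions

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^{d_X}$ and let $h:\mathbb R^{d_X}\to\mathbb R^d$. The ground cost is $c(x,y)=(x-y)^\top\Sigma^{-1}(x-y)$ with $\Sigma\succ0$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor.

### 2.1 First-order limit

Put $W=\mathbb E[hh^\top(X)]$ and $V=\mathbb E[\mathrm Dh\,\Sigma\,\mathrm Dh^\top(X)]$, and let $\mathcal W_n,\mathcal V_n$ be the corresponding sample means. Define
$$H_n=n^{-1/2}\sum_{i}h(X_i),\qquad \xi_n=\mathcal V_n^{-1}H_n .$$
Under the null, $nR_n$ converges in law to $H^\top V^{-1}H$ with $H\sim\mathcal N(0,W)$ [8]. Let $\Psi$ be the distribution function of this limit and $z_{1-\varrho}(W,V)$ its $(1-\varrho)$-quantile, for $\varrho\in(0,1)$. The quantile is smooth in $W,V\succ0$ by the implicit function theorem. The plug-in test rejects when $nR_n>\hat z_{1-\varrho}:=z_{1-\varrho}(\mathcal W_n,\mathcal V_n)$.

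### 2.2 Assumptions

Fix integers $k\ge2$ and $s\ge0$, and set
$$m=k+s-1 .$$

#### 2.2.1 Conditions on the moment function

**Assumption 2.1 (Smoothness and envelope).** We have $h\in C^{k-1}$, and $\mathrm D^{k-1}h$ is locally Lipschitz. There are $\delta\in(0,1]$ and a finite Borel function $M\ge1$ such that, for every $x$:

- (a) $|h(y)|\le M(x)(1+|y-x|^2)$ for all $y$;
- (b) $|\mathrm D^jh(y)|\le M(x)$ for $1\le j\le\max(k-1,2)$ and almost all $y\in B(x,\delta)$;
- (c) $|\mathrm D^{k-1}h(y)-\mathrm D^{k-1}h(x)|\le M(x)|y-x|$ for $y\in B(x,\delta)$.

#### 2.2.2 Conditions on the sampling law

**Assumption 2.2 (Null and nondegeneracy).** $\mathbb E[h(X)]=0$ and $V\succ0$.

**Assumption 2.3 (Density and moments).** $X$ has a density $f$ with weak derivatives up to order $s$, and for some $q>m+2$,
$$\int M^q\,|\partial^\alpha f|\,dx<\infty\qquad(|\alpha|\le s).$$
If $s\ge1$, then (b) also holds for $j=k$.

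For $s=0$, Assumption 2.3 asks only for a density and $\mathbb E M(X)^q<\infty$. The three assumptions force $W\succ0$, because the gradient of a $C^1$ function vanishes almost everywhere on its zero set.

Assumptions 2.5–2.9 of [14] imply ours with $k=3$, $s=0$ and $q=8$. In their notation, take $M=C(1+|h|+|\mathrm Dh|+\kappa_1+\kappa_2)$. Their higher-order Assumption 3.9 gives $k=4$ and every $q$.

## 3 Main results

### 3.1 Asymptotic expansion of the statistic

**Theorem 3.1 (Expansion of any order).** *Let Assumptions 2.1 and 2.2 hold, with $\mathbb EM(X)^q<\infty$ for some $q\ge k+1$. There are constants $C,C'$ such that, with probability $1-o(n^{1-q/(k+1)})$,*
$$\Big|nR_n-\sum_{j=2}^kn^{1-j/2}\langle\mathcal T_{j,n},\xi_n^{\otimes j}\rangle\Big|\le C\frac{|H_n|^{k+1}}{n^{(k-1)/2}}\le C'\frac{(\log n)^{(k+1)/2}}{n^{(k-1)/2}} .$$
*The tensors $\mathcal T_{j,n}$ are polynomials in $\mathcal V_n^{-1}$ and in sample means of products of derivatives of $h$. In particular, $\mathcal T_{2,n}=\mathcal V_n$, and $\langle\mathcal T_{3,n},\xi^{\otimes3}\rangle$ is the sample mean of $\xi^\top\mathrm Dh\,\Sigma\,\mathrm D^2(\xi^\top h)\,\Sigma\,\mathrm Dh^\top\xi$.*

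The case $k=3$, $q=8$ sharpens [14, Theorem 3.1]. The case $k=4$, $q=25/2$ gives [14, Theorem 3.10] without exponential moments.

For $k=3$ the factor $\log^2n$ is necessary. If $h(x)=x^2-1$, $\Sigma=1$ and $X\sim\mathcal N(0,1)$, then $R_n=(\sqrt{1+H_n/\sqrt n}-1)^2$. The remainder is $(5/64+o(1))H_n^4/n$ when $H_n=o(\sqrt n)$. By Cramér's moderate deviation theorem, $|H_n|$ is of order $\sqrt{\log n}$ with probability much larger than $1/n$.

### 3.2 Edgeworth expansion and its optimality

**Theorem 3.2 (Edgeworth expansion of any order).** *Under Assumptions 2.1–2.3, there are bounded smooth functions $\Psi_j$ on $(0,\infty)$, independent of $n$, such that*
$$\sup_{z>0}\Big|\mathbb P(nR_n\le z)-\Psi(z)-\sum_{1\le j\le m/2}n^{-j}\Psi_j(z)\Big|=o\big(n^{-(k+s-1)/2}\big).$$

For comparison, [14, Theorem 3.2] gives $\mathbb P(nR_n\le z)=\Psi(z)+\widetilde O(n^{-1})$ for $z$ bounded away from zero. Theorem 3.2 also covers restrictions that are not $C^2$. For example, $h(x)=x_+^2-\tfrac12$ with standard normal data has $k=2$ and arbitrary $s$, so the expansion holds to every order.

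**Theorem 3.3 (Optimality of the remainder).** *Fix $k\ge2$, $s\ge0$, $z>0$ and a positive sequence $\tau_n\downarrow0$. There are a scalar $h\in C^k(\mathbb R^2)$ and a density in $C^s(\mathbb R^2)$, satisfying Assumptions 2.1–2.3 with $\Sigma=I$ and every $q$, such that for all constants $c_0,\dots,c_m$,*
$$\limsup_{n\to\infty}\ \frac{n^{m/2}}{\tau_n}\Big|\mathbb P(nR_n\le z)-\sum_{j=0}^mc_jn^{-j/2}\Big|=\infty .$$

The moment threshold $m+2$ cannot be lowered either. Take $h(x)=x$, $\Sigma=1$, and a Student law with non-integer $\alpha\in(2,m+2)$ degrees of freedom. The integrability in Assumption 2.3 holds for every $q<\alpha$. The characteristic function is $\hat f(t)=A(t^2)+|t|^\alpha B(t^2)$, with $A,B$ analytic and $B(0)\ne0$. If $\varphi$ is the standard normal density, then
$$\mathbb Ee^{-nR_n/2}=\int\hat f(t/\sqrt n)^n\varphi(t)\,dt$$
equals a polynomial in $1/n$ plus $(c+o(1))n^{1-\alpha/2}$ with $c\neq0$. This contradicts the expansion of Theorem 3.2 integrated against $\frac12e^{-z/2}dz$.

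### 3.3 Implications for WP-based testing

We now allow estimated critical values. A *monomial of degree $r$* is a formal product of $r$ factors, each either the constant $1$ or an entry of $h,\mathrm Dh,\dots,\mathrm D^kh$. Its *order* is the order of the highest derivative in it. It is *admissible* if $s<k$, $r\ge2$, and its order is at most $\min(r-1,k-s)$.

Let $\widetilde{\mathcal W}_n,\widetilde{\mathcal V}_n$ be the means of $hh^\top$ and $\mathrm Dh\,\Sigma\,\mathrm Dh^\top$ under the law attaining $R_n$. Let $F_n$ list their entries, together with the sums $n^{-r/2}\sum_i\mathfrak m(X_i)$ for finitely many admissible monomials $\mathfrak m$, where $r$ is the degree of $\mathfrak m$. Let $\mu$ be the vector with the population mean in each coordinate of degree two and zero in the others.

**Theorem 3.4 (Estimated critical values).** *Let Assumptions 2.1–2.3 hold, and let $\Upsilon$ be positive and $C^\infty$ near $\mu$. There are bounded smooth functions $G_j$, with $G_0(z)=\Psi(z\Upsilon(\mu))$, such that*
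$$\sup_{z>0}\Big|\mathbb P\big(nR_n\le z\,\Upsilon(F_n)\big)-\sum_{j=0}^mn^{-j/2}G_j(z)\Big|=o(n^{-m/2}).$$
*If all coordinates of $F_n$ have degree two, then $G_j=0$ for odd $j$.*

The proof shows that the projection is unique, and $\Upsilon(F_n)$ is defined, outside an event of probability $o(n^{-m/2})$. Theorem 3.2 is the case $\Upsilon=1$. Taking $\Upsilon=z_{1-\varrho}$ and $z=1$ gives the following.

**Corollary 3.5 (Coverage of the plug-in test).** *Under Assumptions 2.1–2.3 with $s<k$, there are constants $c_j$ such that*
$$\mathbb P(nR_n\le\hat z_{1-\varrho})=1-\varrho+\sum_{1\le j\le m/2}c_jn^{-j}+o(n^{-m/2}).$$
*For the critical value $z_{1-\varrho}(\widetilde{\mathcal W}_n,\widetilde{\mathcal V}_n)$, an expansion of this form holds for every $s$.*

Thus the size error is $O(n^{-1})$ when $(k,s)=(3,0)$, which removes the logarithms from [14, Theorem 3.4]. The same is true when $(k,s)=(2,1)$.

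### 3.4 Bartlett-type correction

Take $s=0$. Let $\widehat{\mathsf M}_n$ list the sample means of all admissible monomials of degree at most $k+1$.

**Theorem 3.6 (Feasible correction of any order).** *Let Assumptions 2.1–2.3 hold with $s=0$. There are smooth functions $b_j$, depending only on $\varrho$, $\Sigma$ and the dimensions, such that*
$$\mathbb P\Big(nR_n\le\hat z_{1-\varrho}+\sum_{j=1}^{k-1}n^{-j/2}b_j(\widehat{\mathsf M}_n)\Big)=1-\varrho+o\big(n^{-(k-1)/2}\big).$$

For $k=4$, the error is $o(n^{-3/2})$ under any moment order above five. Propositions 3.12–3.13 of [14] give $\widetilde O(n^{-3/2})$ for $d=1$, under exponential moments and with population coefficients.

## 4 Discussion

Theorems 3.1 and 3.2 reflect different kinds of regularity. The expansion of the statistic uses derivatives of $h$ at the observations. The expansion of its law depends only on the total $k+s$.

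Theorem 3.3 concerns power series for the law of $nR_n$. It is not a lower bound for every calibration method. Theorem 3.6 does not exploit smoothness of $f$, since the additional coefficients involve derivatives of an unknown density. We do not treat local alternatives or the endpoint $q=m+2$.

## 5 Conclusions

Derivatives of the moment function and of the sampling density count equally towards the accuracy of Edgeworth approximations for the WP statistic. The remainder $o(n^{-(k+s-1)/2})$ is optimal and requires no separate Cramér condition. It persists when critical values are estimated.

# Supplementary Material

## S1 Technical development

A linear change of variables reduces to $\Sigma=I$. Constants $C,c>0$ do not depend on $n$, which is taken large. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. Put $\varepsilon=n^{-1/2}$ and $g=\varepsilon h$, with components $g^a$.

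### S1.1 The projection in terms of its multiplier

For $u\in\mathbb R^d$, define $\psi_u(x)=\inf_y\{u^\top g(y)+\frac12|y-x|^2\}$.

**Lemma S1 (Local form of the projection).** *There is $c_0>0$ with the following property. If $|x-x_0|\le\delta/2$ and $\varepsilon|u|M(x_0)\le c_0$, the infimum is attained only at $Y=Y_u(x)$, the unique solution in $B(x_0,\delta)$ of*
$$x=Y+\mathrm Dg(Y)^\top u .\tag{S.1}$$
*The map $Y$ is Lipschitz in $(u,x)$, with $|Y-x|\le\varepsilon|u|M(x_0)$ and $\nabla_u\psi_u=g(Y)$. Almost everywhere,*
$$\mathrm D_xY=N,\qquad\mathrm D_uY=-N\,\mathrm Dg(Y)^\top,\qquad N=\Big(I+\sum_au_a\mathrm D^2g^a(Y)\Big)^{-1}.$$
*Suppose this applies to every observation at a zero $\hat u$ of $S(u)=\sum_ig(Y_u(X_i))$. Then the unique projection is the empirical law of the points $Y_i=Y_{\hat u}(X_i)$, and*
$$nR_n=2\sum_i\psi_{\hat u}(X_i)=\hat u^\top\widetilde{\mathcal V}_n\hat u .\tag{S.2}$$

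*Proof.* For small $c_0$, condition (a) makes the objective larger on $|y-x|\ge\delta/4$ than at $y=x$. By (b), it is strongly convex on $B(x_0,\delta)$. This gives (S.1), the Lipschitz property and the envelope formula. Since $x$ is a Lipschitz function of $Y$, the point $Y_u(x)$ avoids any given null set for almost every $x$. We may therefore differentiate (S.1) almost everywhere, even when $k=2$.

The empirical law of the $Y_i$ is feasible. For any coupling $(X',Y')$ of $\mathbb Q_n$ with a feasible law,
$$\tfrac12\mathbb E|Y'-X'|^2=\mathbb E\big[\hat u^\top g(Y')+\tfrac12|Y'-X'|^2\big]\ge\frac1n\sum_i\psi_{\hat u}(X_i)=\frac1{2n}\sum_i|Y_i-X_i|^2 .$$
Equality holds exactly when $Y'=Y_{\hat u}(X')$. Now use (S.1). ∎

Write $J(u)=-\mathrm DS(u)=\sum_i\mathrm Dg\,N\,\mathrm Dg^\top$, evaluated at the points $Y_u(X_i)$. Then $S(0)=H_n$ and $J(0)=\mathcal V_n$.

### S1.2 Proof of Theorem 3.1

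We use two bounds for centered i.i.d. variables $Z_i$ with $\mathbb E|Z_1|^r<\infty$. If $r\ge1$, then $\mathbb P(|\sum Z_i|>cn)=o(n^{1-r})$ for each $c>0$ [5]. If $r\geq2$, then $\mathbb P(|\sum Z_i|>x)\le Cnx^{-r}+2e^{-cx^2/n}$ [15]. Hence, with the stated probability,
$$\frac1n\sum_iM(X_i)^{k+1}\le C,\qquad\mathcal V_n\succeq V/2,\qquad|H_n|\le C\sqrt{\log n}.$$
On this event $\max_iM(X_i)\le Cn^{1/3}$, so Lemma S1 applies for $|u|\le\log n$. For such $u$,
$$|J(u)-\mathcal V_n|\le C|u|\sum_i(\varepsilon M(X_i))^3=o(1).$$
Thus $\sum_i\psi_u(X_i)$ is uniformly strongly concave on this ball. Its maximizer satisfies $|\hat u|\le C|H_n|$, so it is interior and (S.2) holds.

Put $\lambda=\varepsilon u$. In the definition of $\psi_u(x)$, replace $h$ by its Taylor polynomial $h^*$ of degree $k-1$ at $x$, and minimize locally. Both minimizers lie within $CM(x)|\lambda|$ of $x$. By (c), the two minima differ by at most $C(M(x)|\lambda|)^{k+1}$. By the implicit function theorem, the new minimum is an analytic function of the coefficients of $\lambda^\top h^*$ near zero. Therefore
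$$\psi_u(x)=\lambda^\top h(x)+\sum_{j=2}^ka_j(x;\lambda)+O\big((M(x)|\lambda|)^{k+1}\big),$$
where $a_j$ is a form of degree $j$ in the derivatives of $\lambda^\top h$ at $x$. Substituting (S.1) gives
$$a_2=-\tfrac12|\mathrm Dh^\top\lambda|^2,\qquad a_3=\tfrac12\lambda^\top\mathrm Dh\,\mathrm D^2(\lambda^\top h)\,\mathrm Dh^\top\lambda .$$

Let $\mathcal A_n(\lambda)$ be the sample mean of $\sum_ja_j$, and let $\bar h=\varepsilon H_n$. The polynomial $\mathcal A_n$ has bounded coefficients and Hessian $-\mathcal V_n$ at zero. The exact and approximate local maximizers both have $|\lambda|\le C|\bar h|$. Thus, with the maximum taken near zero,
$$R_n=2\max_\lambda\{\lambda^\top\bar h+\mathcal A_n(\lambda)\}+O(|\bar h|^{k+1}).$$
The maximum is analytic in $\bar h$ near zero, uniformly over the compact set of possible coefficients. Expand it through degree $k$ and multiply by $n$. Solving the first-order condition recursively from $\lambda=\mathcal V_n^{-1}\bar h$ gives tensors of the stated form, including $\mathcal T_{2,n}$ and $\mathcal T_{3,n}$. ∎

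### S1.3 Proof of Theorems 3.2 and 3.4

#### Proof roadmap

It suffices to prove Theorem 3.4. Step 1 truncates the data. Step 2 shows that integrals depending on $u$ can be differentiated as often as $k+s$ allows. Steps 3 and 4 express the law of the statistic as an integral over $u$. Steps 5 and 6 treat its high and low frequencies, and Step 7 combines them.

Until Step 8 we assume that (b) also holds for $j=k$. This is part of the hypotheses unless $s=0$ and $k\ge3$.

#### Step 1: truncation

Fix $\eta\in(0,1/4)$ with $(q+1)\eta\le(q-m-2)/2$. Put $L=n^{1/2-\eta}$, $M_L=\min(M,L)$ and $U=\log n$. For $0\le r\le m+2$ and $|\alpha|\le s$,
$$n\varepsilon^r\int_{M>L}M^r|\partial^\alpha f|\le CnL^{-q}\le C\varepsilon^mn^{-\eta}.\tag{S.3}$$

If $s=0$, let $\chi_n$ be the indicator of $\{M\le L\}$. If $s\ge1$, let $\chi_n$ be the indicator of the $\delta/8$-neighborhood of this set, convolved with a fixed mollifier of radius $\delta/16$. In the second case $\chi_n=1$ near $\{M\le L\}$, and its derivatives are bounded uniformly in $n$.

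Let $f_n=\chi_nf/\int\chi_nf$. By (S.3), replacing $f$ by $f_n$ changes the law of the sample by $o(\varepsilon^m)$ in total variation. From now on the observations have density $f_n$. For $|u|\le2U$, Lemma S1 applies on $\Omega_n$, the open $\delta/2$-neighborhood of $\{M\le L\}$.

Define $F(u)=\sum_i\zeta_u(X_i)$ in the same way as $F_n$, but with the empirical law of the $Y_u(X_i)$ in place of the projection. Let $\mathcal G$ be the event
$$|H_n|\le U^{3/4},\qquad\sup_{|u|\le2U}\big(|F(u)-\mu|+|J(u)-V|\big)\le Cn^{-\eta/2}.$$
Its complement has negligible probability. Indeed, $\varepsilon M_L\le n^{-\eta}$, so Bernstein's inequality and (S.3) control $H_n$ and the degree-two coordinates at $u=0$. They also give $\sum_i\varepsilon^2M_L(X_i)^2\le C$. The higher-degree coordinates and the variation in $u$ are then at most $CU\sum_i(\varepsilon M_L(X_i))^3\le CUn^{-\eta}$.

On $\mathcal G$, the map $-S$ is uniformly strongly monotone on $|u|\le2U$. Hence $S$ is bi-Lipschitz there, its image contains the unit ball, and its zero satisfies $c|H_n|\le|\hat u|\le C|H_n|$.

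Write $\mathsf V$ for the block of $F$ that corresponds to $\widetilde{\mathcal V}_n$, and set
$$\ell(u,F)=\log\frac{u^\top\mathsf Vu}{\Upsilon(F)},\qquad\ell_n=\ell(\hat u,F(\hat u)).$$
By (S.2), the event in Theorem 3.4 agrees on $\mathcal G$ with $\{\ell_n\le\log z\}$.

#### Step 2: differentiating in the multiplier

Put $\Pi_a=N\,\mathrm D^2g^a(Y)$, so that $N=I-\sum_au_a\Pi_a$. We use two kinds of *symbols*, each a function of $(u,x)$.

- *Moved symbols* are the entries of $\mathrm D^jg(Y_u(x))$, of order $j\le k$, and the entries of $\Pi_a$, of order 2.
- *Fixed symbols* are the entries of $\mathrm D^jg(x)$, of order $j\le k$, and the constant $\varepsilon$, of order 0. They are allowed only when $s<k$.

A *weight of degree $r$* is a product $w$ of $r$ symbols and one factor $\partial^\alpha f_n(x)$ with $|\alpha|\le s$. Let $o$ and $o'$ be the largest orders of its moved and fixed symbols, taken as zero if there are none. The *level* of $w$ is
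$$\nu=(o-1)_++(o'-1)_++|\alpha| .$$
Call $w$ *regular* if $r\ge\nu+2$. A product of symbols is regular if its product with $f_n$ is. Every coordinate of $\zeta_u$ is a sum of regular products. Levels are subadditive, so multiplying a regular weight by a regular product gives $r\ge\nu+4$.

On the support of $f_n$, every symbol is at most $C\varepsilon M_L(x)$ in absolute value. Hence
$$n\int|w|\,dx\le Ce_r,\qquad e_r=\begin{cases}\varepsilon^{r-2},&r\le m+2,\\ \varepsilon^mn^{-\eta(r-m-2)},&r>m+2.\end{cases}\tag{S.4}$$
Note that $e_2=1$ and $e_{r+1}\le n^{-\eta}e_r$. Let $\mathcal E=u\cdot\nabla_u$ be the radial derivative.

**Lemma S2 (Differentiation rule).** *Let $w$ have degree $r$ and level $\nu<m$, and let $\Gamma$ be a smooth function of $(g(Y_u(x)),\zeta_u(x))$. Then $\int\Gamma w\,dx$ is absolutely continuous along rays in $|u|\le2U$. Its radial derivative is a linear combination, with bounded coefficients, of boundedly many integrals of two types:*

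1. *$u^\gamma\int\Gamma w'\,dx$, where $|\gamma|\ge1$ and $w'$ has degree $r+|\gamma|$ and level at most $\nu+1$. This type is absent if $w=f_n$.*
2. *$u^\gamma\int(\partial_i\Gamma)\,\mathfrak m\,w\,dx$, where $\mathfrak m$ is a regular product. If $i$ is a coordinate of $\zeta_u$, then $\mathfrak m$ has degree at least 3.*

*Proof.* Suppose first that $o<k$. Differentiate at fixed $x$, using
$$\mathcal EY=-\Big(I-\sum_au_a\Pi_a\Big)\mathrm Dg(Y)^\top u,\qquad\mathcal E\,\mathrm D^jg(Y)=\mathrm D^{j+1}g(Y)[\mathcal EY].$$
If $w$ contains an entry of $\Pi_a$, then $k\ge3$, and we also use
$$\mathcal E\Pi_a=-\sum_bu_b\Pi_b\Pi_a+N\Big(\mathrm D^3g^a[\mathcal EY]-\sum_bu_b\,\mathrm D^3g^b[\mathcal EY]\,\Pi_a\Big).$$
Each new power of $u$ comes with one new symbol. The moved order becomes at most $\max(o+1,2)$. This gives type 1.

Next, $\mathcal Eg(Y)$ consists of products of degree 2 and level 0, and products of degree 3 and level 1. The products in $\mathcal E\zeta_u$ have degree at least 3 and level at most 1. This gives type 2.

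Now suppose that $o=k$. Since $\nu<m$, we have $(o'-1)_++|\alpha|<s$. Thus $|\alpha|<s$, and any fixed symbol in $w$ has order at most $s<k$. Any fixed symbol in $\zeta_u$ has order at most $k-s<k$.

Substitute $x=y+\mathrm Dg(y)^\top u$. By Lemma S1, the integral becomes an integral over the fixed set $\Omega_n$, with Jacobian $\det N^{-1}$. At fixed $y$ the symbols $\mathrm D^jg(y)$ are constant, and
$$\mathcal E\Pi_a=-\sum_bu_b\Pi_b\Pi_a,\qquad\mathcal E\log\det N^{-1}=\sum_au_a\operatorname{tr}\Pi_a,\qquad\mathcal Ex=\mathrm Dg(y)^\top u .$$
The last formula adds one derivative to a fixed symbol or to $\partial^\alpha f_n$, together with a factor $\mathrm Dg(y)^\top u$. In every case the degree rises by one and the level by at most one. The same holds for the coordinates of $\zeta_u$ made of fixed symbols, while the other arguments of $\Gamma$ are constant. Changing back to $x$ gives the two types.

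For fixed $n$, all differentiated factors are bounded and Lipschitz in $u$, except $\partial^\alpha f_n(y+\mathrm Dg(y)^\top u)$. For that factor, approximate $\partial^\alpha f_n$ in $W^{1,1}$ by smooth functions. This justifies differentiation under the integral. ∎

In a multiple integral, the substitution can be chosen separately for each observation. The radial derivative is then the sum of these contributions over the observations.

**Lemma S3 (Expansion of moments).** *Let $w$ be regular, of degree $r$ and level $\nu$. For $|u|\le2U$,*
$$I_w(u):=n\int w\,dx=\sum_{j=r-2}^m\varepsilon^jp_j(u)+\varepsilon^m\rho_n(u),\qquad|\rho_n(u)|\le o(1)(1+|u|)^C .$$
*Here $p_j$ is a homogeneous polynomial of degree $j+2-r$, independent of $n$. If $r\ge\nu+3$, the factor $o(1)$ is $O(n^{-\eta})$. The expansion also holds for $w=g(Y)f_n$, with $p_{-1}=0$ and $p_0(u)=-Vu$.*

*Proof.* We use downward induction on $r$. For $r\ge m+3$, the claim is (S.4). For $r\le m+2$, (S.3) shows that $I_w(0)$ is a constant times $\varepsilon^{r-2}$, plus $O(\varepsilon^mn^{-\eta})$.

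If $\nu<m$, apply Lemma S2 with $\Gamma=1$. It expresses $I_w(u)-I_w(0)$ as a linear combination of the integrals
$$\int_0^1\tau^{|\gamma|-1}u^\gamma I_{w'}(\tau u)\,d\tau .$$
Each $w'$ has larger degree, and its degree minus its level is at least $r-\nu$. The induction hypothesis applies.

The only remaining case is $\nu=m$ and $r=m+2$. Along any sequence with $|u_n|\le2U$, the maps $Y_{u_n}$ converge locally uniformly to the identity, with Jacobians tending to one. Approximation by continuous functions gives $\mathrm D^jh\circ Y_{u_n}\to\mathrm D^jh$ in $L^1_{\rm loc}$ for $j\le k$. Since $\varepsilon^{-r}|w|\le CM^{m+2}\sum_{|\alpha|\le s}|\partial^\alpha f|$, dominated convergence gives $I_w(u_n)-I_w(0)=o(\varepsilon^m)$.

For $w=g(Y)f_n$, use $\mathbb Eh(X)=0$ and the fact that $\mathcal Eg(Y)$ consists of regular products. ∎

#### Step 3: a substitute for Cramér's condition

Let $\Xi_u(\theta,\sigma)=\int\exp\{\mathrm i\theta^\top g(Y_u)+\mathrm i\sigma^\top\zeta_u\}f_n\,dx$.

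**Lemma S4 (Decay in a cone).** *If $|u|\le2U$, $|\theta|\ge1$ and $|\sigma|\le n^{1/4}\min(|\theta|,n^{m/2})$, then*
$$|\Xi_u(\theta,\sigma)|\le1-c\min(\varepsilon^2|\theta|^2,1).$$

*Proof.* Put $e=\theta/|\theta|$, $\varpi=\varepsilon|\theta|$ and $\varpi_1=\min(\varpi,1)$. Since $V\succ0$, compactness of the sphere gives finitely many cubes of positive probability with the following property. For each $e$, some partial derivative of $e^\top h$ has modulus at least $2c$ on one of them, say $Q$. These cubes lie in $\Omega_n$ for large $n$.

On $Q$, write the phase as $\varpi A(x)+A_1(x)$, where $A_1$ collects the coordinates of $\zeta_u$ of order $k$. These occur only for $s=0$ and have degree at least $m+2$. So $|A_1|\le C|\sigma|\varepsilon^{m+2}=o(\varpi_1)$.

The other coordinates of $\zeta_u$ have Lipschitz constant $O(\varepsilon^2)$ on $Q$, and $\mathrm D_xY\to I$ uniformly. Thus $A-e^\top h$ has Lipschitz constant $o(1)$. It follows that $A$ is monotone along one coordinate direction, with absolute slope in $[c,C]$.

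Integrating along that direction shows that, for all $\vartheta\in\mathbb R$ and $\kappa\in(0,1)$, the set
$$\{x\in Q:\operatorname{dist}(\varpi A(x)-\vartheta,2\pi\mathbb Z)\le\kappa\varpi_1\}$$
has volume at most $C\kappa$. Since $f_n\to f$ in $L^1$, for a small fixed $\kappa$ the rest of $Q$ has $f_n$-mass bounded below. The claim follows from
$$1-|\Xi_u|=\min_\vartheta\int\{1-\cos(\text{phase}-\vartheta)\}f_n\,dx .\qquad∎$$

Esseen's inequality [10] states that, for any random vector $S'$ in $\mathbb R^d$,
$$\sup_v\mathbb P(|S'-v|\le1/B)\le CB^{-d}\int_{|\theta|\le B}|\mathbb Ee^{\mathrm i\theta^\top S'}|\,d\theta .$$
Let $S'$ be $S(u)$ with boundedly many summands removed, and let $1\le B\le n^C$. By Lemma S4, the right side is $O(B^{-d})$. For a Schwartz function $K$, put $K_B(v)=B^dK(Bv)$. Summing over a grid of mesh $1/B$ gives
$$\sup_v\mathbb E|K_B(v+S')|\le C.\tag{S.5}$$
The same concentration bound at $u=0$ gives $\mathbb P(|\hat u|\le2n^{-m};\mathcal G)=O(n^{-m})$.

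#### Step 4: an integral representation

Fix $\beta\in(0,\min(\eta/2,1/12))$, to be decreased in Step 6, and put $t_1=n^{m/2+2\beta}$. Choose a Schwartz function $K$ whose Fourier transform is 1 on the unit ball and 0 outside the ball of radius 2. Let $\Theta$ be a smooth cutoff, equal to 1 near $\mu$ and supported where $\ell$ is smooth in $F$.

**Lemma S5 (Kac–Rice formula).** *Let $0\le\omega\le1$ be supported in $\{n^{-m}\le|u|\le2U\}$, with Lipschitz constant at most $n^C$. For $|t|\le t_1$, put $B=n^{-\beta}\max(|t|,n^{2\beta})$. Then*
$$\mathbb E[\omega(\hat u)e^{\mathrm it\ell_n};\mathcal G]=\int\omega(u)\,\mathbb E\big[\Theta(F)e^{\mathrm it\ell(u,F)}\det J\;K_B(S)\big]du+O(n^{-m}),\tag{S.6}$$
*where $F,J,S$ are evaluated at $u$.*

*Proof.* First use $B'=n^{C'}$ in place of $B$, with $C'$ large. On $\mathcal G$, substitute $v=S(u)$. The integral becomes $\int A(S^{-1}v)K_{B'}(v)\,dv$ over a set containing the unit ball, where $A(u)=\omega(u)e^{\mathrm it\ell(u,F(u))}$. The Lipschitz constant of $A$ is polynomial in $n$, and $\int K=1$. The result is therefore $A(\hat u)+O(n^{-m})$. Off $\mathcal G$ the integrand is polynomially bounded, so its contribution is negligible.

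It remains to compare $K_{B'}$ with $K_B$. Their difference has spectrum in $B\le|\theta|\le2B'$. The Fourier transform of $F\mapsto\Theta(F)e^{\mathrm it\ell(u,F)}$ is at most $C_j((1+|t|)/|\sigma|)^j$ for every $j$. Hence frequencies $|\sigma|>n^{2\beta}B$ contribute negligibly.

For the remaining frequencies, expand the determinant and apply Lemma S4:
$$\big|\mathbb E[\det J\,e^{\mathrm i\theta^\top S+\mathrm i\sigma^\top F}]\big|\le Cn^d|\Xi_u(\theta,\sigma)|^{n-d}\le Cn^de^{-cn^{2\beta}} .$$
This is negligible after integration. ∎

For $-n\le y_1<y_2\le n$, let $\phi$ be the indicator of $[y_1,y_2]$ convolved with a mollifier of radius $\varepsilon^mn^{-\beta}$. All estimates below are uniform in $y_1,y_2$. We have $\|\hat\phi\|_1\le C\log n$, and the part of $\hat\phi$ beyond $t_1$ is negligible.

Using the one-dimensional version of $K$, write
$$\phi_0=\phi*K_{n^{2\beta}},\qquad\phi_1=\phi-\phi_0 .$$
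Let $\omega_0$ be a cutoff as in Lemma S5 that equals 1 on $2n^{-m}\le|u|\le U$. Take it to be a smooth function of $\log|u|$ with derivatives bounded uniformly in $n$.

#### Step 5: high frequencies

We claim that
$$\mathbb E[\omega_0(\hat u)\phi_1(\ell_n);\mathcal G]=o(\varepsilon^m).\tag{S.7}$$

The function $\phi_1$ is negligible at distance more than $n^{-\beta}$ from $\{y_1,y_2\}$. On $\mathcal G$, we have $|\ell_n-\ell(\hat u,\mu)|\le n^{-\beta}$. We may thus replace $\omega_0$ by $\omega_1(u)=\omega_0(u)\vartheta(\ell(u,\mu))$, where the cutoff $\vartheta$ is 1 within $2n^{-\beta}$ of $\{y_1,y_2\}$ and 0 beyond $3n^{-\beta}$. Then
$$|\mathcal E^j\omega_1|\le C_jn^{j\beta},\qquad\operatorname{vol}(\operatorname{supp}\omega_1)\le CU^dn^{-\beta}.$$
By Fourier inversion, it suffices to bound the integral in (S.6) by $U^Cn^{-\beta}\varepsilon^m$, for $\omega=\omega_1$ and $n^{2\beta}\le|t|\le t_1$. In this range $B=|t|n^{-\beta}$.

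A *term* is an expression
$$\kappa\,n^l\iint u^\gamma\,n^{-j\beta}\mathcal E^j\omega_1(u)\;\widetilde\Theta\Big(\frac u{|u|},F\Big)e^{\mathrm it\ell(u,F)}(\partial^\alpha K)_B(S)\prod_{i\le l}w_i(u,x_i)\prod_{i>l}f_n(x_i)\,dx\,du .$$
Here $\kappa\in\mathbb C$, the $w_i$ are regular weights of degrees $r_i$, and $\widetilde\Theta$ is smooth and vanishes for $F\notin\operatorname{supp}\Theta$. Define the *size* of the term as $|\kappa|\prod_ie_{r_i}$. Integrate first over the $x_i$ with $i>l$ using (S.5), and then use (S.4). This gives
$$|\text{term}|\le U^Cn^{-\beta}\times\text{size}.\tag{S.8}$$
Expanding $\det J$ and grouping equal observation indices writes the integral in (S.6) as boundedly many terms of size $O(1)$.

Consider a term with all $r_i\le m+1$. Its weights have level below $m$, so Lemma S2 applies. Write $e^{\mathrm it\ell(u,F)}=|u|^{2\mathrm it}e^{\mathrm it\ell(u/|u|,F)}$, and integrate by parts along rays:
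$$\int|u|^{2\mathrm it}A(u)\,du=-\frac1{d+2\mathrm it}\int|u|^{2\mathrm it}\,\mathcal EA(u)\,du .$$
The result is a sum of boundedly many terms, as follows.

| $\mathcal E$ acts on | $\kappa$ is multiplied by | Effect on the weights |
|---|---|---|
| $u^\gamma$ or the cutoff | $O(n^\beta/t)$ | none |
| a weight (type 1) | $O(1/t)$ | it stays regular and its degree rises |
| $\widetilde\Theta$ | $O(1/t)$ | a regular product appears |
| $(\partial^\alpha K)_B$ | $O(B/t)$ | a regular product appears |
| $e^{\mathrm it\ell(u/\lvert u\rvert,F)}$ | $O(1)$ | a regular product of degree at least 3 appears |

A new product either multiplies an existing weight or attaches to an observation $i>l$. In the latter case, the $n-l$ equal contributions combine into one term with $l+1$ weights. Recall that $e_2=1$ and $e_{r+1}\le n^{-\eta}e_r$. Every row of the table therefore multiplies the size by $O(n^{-\beta})$.

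Repeat this operation $\lceil m/(2\beta)\rceil$ times, setting aside any term as soon as it has a weight of degree at least $m+2$. A term set aside has size $O(e_{m+2})=O(\varepsilon^m)$. A term that survives every round also has size $O(\varepsilon^m)$. Now (S.8) proves (S.7).

#### Step 6: low frequencies

Let $|t|\le2n^{2\beta}$, so that $n^\beta\le B\le2n^\beta$. Put $Z=(F,J)$ and $\bar\mu=(\mu,V)$. Extend $\zeta_u$, $\sigma$ and $\Xi_u$ to include the coordinates of $J$.

Insert into (S.6) a smooth cutoff in $J$ that equals 1 near $V$. This changes the integrand only off $\mathcal G$. Apply Fourier inversion in $(S,Z)$. As in Lemma S5, up to a negligible error only $|\theta|\le2B$ and $|\sigma|\le n^{3\beta}$ contribute. Below, the constants in exponents $C\beta$ do not depend on $\beta$.

Expand the exponential in $\Lambda:=n(\Xi_u-1)$ through order $m+2$. By (S.4), the error is $O(\varepsilon^mn^{C\beta-\eta})$. Apart from the mean of $g(Y)$, the resulting moments are combinations of the $I_w$ with $w$ regular. Those containing two coordinates of $\zeta_u$ have $r\ge\nu+4$. Lemma S3 therefore gives
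$$\Lambda=\Lambda_0+\sum_{j=1}^m\varepsilon^j\Lambda_j+\varepsilon^m\mathcal R_n+O(\varepsilon^mn^{C\beta-\eta}),\qquad\Lambda_0=-\mathrm i\theta^\top Vu-\tfrac12\theta^\top W\theta+\mathrm i\sigma^\top\bar\mu .$$
The $\Lambda_j$ are fixed polynomials in $(u,\mathrm i\theta,\mathrm i\sigma)$. The remainder $\mathcal R_n$ is polynomial in $\theta$ and *affine in $\sigma$*, with coefficients bounded by $o(1)(1+|u|)^C$.

Since $\Xi_u^n=\exp(\Lambda-\varepsilon^2\Lambda^2/2+\cdots)$, for small $\beta$ we obtain
$$\Xi_u^n=e^{\Lambda_0}\Big\{\sum_{j=0}^m\varepsilon^jQ_j(u,\theta,\sigma)+\varepsilon^m\mathcal R_n+O(\varepsilon^mn^{C\beta-\eta})\Big\},\tag{S.9}$$
with polynomials $Q_j$ and $Q_0=1$.

Integration over $\theta$, $\sigma$ and $u$, and against $\hat\phi_0$, costs at most another factor $n^{C\beta}$. Fix $\beta$ so small that the last error in (S.9) contributes $o(\varepsilon^m)$. In the other terms, the frequency cutoffs can be removed at negligible cost.

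Let $\varphi_W$ be the $\mathcal N(0,W)$ density. The $\theta$-integrals give polynomial multiples of $\varphi_W(Vu)$, and the $\sigma$-integrals give derivatives at $\bar\mu$. Thus, up to $o(\varepsilon^m)$, the expectation $\mathbb E[\omega_0(\hat u)\phi_0(\ell_n);\mathcal G]$ equals
$$\int\omega_0(u)\varphi_W(Vu)\sum_\alpha\Big\{\sum_{j=0}^m\varepsilon^jP_{j,\alpha}(u)+\varepsilon^m\rho_{n,\alpha}(u)\Big\}\,\partial_Z^\alpha\big[\phi_0(\ell(u,F))\det J\big]_{Z=\bar\mu}\,du .\tag{S.10}$$
The sum is finite, the $P_{j,\alpha}$ are fixed polynomials, and $P_{0,\alpha}=1_{\{\alpha=0\}}$. Moreover, $|\rho_{n,\alpha}|\le o(1)(1+|u|)^C$, and $\rho_{n,\alpha}=0$ for $|\alpha|\ge2$.

#### Step 7: combining steps

Use coordinates $u=e^{y/2}v$, with $v$ on the ellipsoid $\ell(v,\mu)=0$. Then $\ell(u,\mu)=y$, the $F$-derivatives of $\ell$ depend only on $v$, and $du$ is $e^{dy/2}\,dy$ times a fixed finite measure in $v$.

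The terms with $\rho_{n,\alpha}$ contain at most one derivative of $\phi_0$. They therefore contribute
$$o(\varepsilon^m)\big(\|\phi_0\|_\infty+\|\phi_0'\|_1\big)=o(\varepsilon^m).$$
In the other terms, replacing $\omega_0$ by 1 costs $O(n^{-m+C\beta})=o(\varepsilon^m)$.

Integrate by parts in $y$. The coefficient of $\varepsilon^j$ becomes $\int\phi_0\gamma_j\,dy$, where $\gamma_j$ is a Schwartz function independent of $n$ and $\phi$. Since $\phi_1$ has spectrum in $|t|\ge n^{2\beta}$, the integral $\int\phi_1\gamma_j$ is negligible. Together with (S.7), this gives
$$\mathbb E[\omega_0(\hat u)\phi(\ell_n);\mathcal G]=\sum_{j=0}^m\varepsilon^j\int\phi\,\gamma_j\,dy+o(\varepsilon^m).$$

Outside an event of probability $o(\varepsilon^m)$, the event $\mathcal G$ holds, $\omega_0(\hat u)=1$, and $|\ell_n|\le C\log n$. For $|\log z|\le n/2$, take $y_1=-n$ and $y_2=\log z\pm\varepsilon^mn^{-\beta}$. These choices bracket the required probability, which proves the expansion with
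$$G_j(z)=\int_{-\infty}^{\log z}\gamma_j(y)\,dy .$$
The remaining $z$ follow by monotonicity. The leading term is $\Psi(z\Upsilon(\mu))$, because $\varphi_W(Vu)\det V$ is the density of $V^{-1}H$.

Finally, suppose that every coordinate of $F_n$ has degree two. A contribution $\theta^\alpha\sigma^{\alpha'}u^\gamma I_w$ to $\Lambda$ then has $r=|\alpha|+2|\alpha'|+|\gamma|$. By Lemma S3, its coefficient of $\varepsilon^j$ has total degree $j+2-2|\alpha'|$ in $(u,\theta)$. Hence $Q_j(-u,-\theta,\sigma)=(-1)^jQ_j(u,\theta,\sigma)$, and $P_{j,\alpha}$ has the parity of $j$. The other factors in (S.10) are even in $u$, so $G_j=0$ for odd $j$.

#### Step 8: the envelope when $s=0$ and $k\ge3$

Condition (c) bounds $\mathrm D^kh(x)$ by $CM(x)$ almost everywhere, but it need not bound $\mathrm D^kh(Y_u(x))$. That symbol arises only by differentiating a regular weight with moved order $k-1=m$. Such a weight has degree $r\ge m+1$.

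We avoid differentiating it. By (b), (c) and Lemma S1,
$$|w(u,x)-w(0,x)|\le C|u|(\varepsilon M(x))^{r+1}f_n(x).\tag{S.11}$$

In Lemma S3 with $r\ge m+2$, (S.11) gives $I_w(u)-I_w(0)=O(|u|\varepsilon^mn^{-\eta})$, as required. Now let $r=m+1$. The product of symbols, divided by $\varepsilon^r$, is a fixed function of $(\lambda,x)$ with $\lambda=\varepsilon u$. By Rademacher's theorem, it is differentiable at $\lambda=0$ for almost every $x$. Its difference quotients are at most $CM^{m+2}$. Dominated convergence gives $I_w(u)-I_w(0)=\varepsilon^m\{p_m(u)+o(|u|)\}$, with $p_m$ linear.

In Step 5, only the case $r=m+1$ is differentiated. Replace such a weight by $w(0,x)$, which is regular and contains only fixed symbols. By (S.11), the error obeys (S.8) with size $O(e_{m+2})$. The iteration then continues as before. This completes the proof of Theorem 3.4. ∎

### S1.4 Proof of Theorem 3.6

Let $F_n$ contain all admissible monomials of degree at most $m+2=k+1$, and let $\mathsf M$ list their population means. Give a coordinate of degree $r$ the *excess* $r-2$. The corresponding coordinate of $F_n$ is $\varepsilon^{r-2}$ times a sample mean. The monomial $1\cdot1\cdot1$ supplies the coordinate $\varepsilon$ itself.

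Let $\mathcal P_j$ be the class of polynomials of total excess at most $j$ in the positive-excess entries of $\mathsf M$, with coefficients smooth in the other entries on $\{W,V\succ0\}$. For $b\in\mathcal P_j$, the quantity $\varepsilon^jb(\widehat{\mathsf M}_n)$ is a smooth function of $F_n$, and each of its terms has total excess exactly $j$.

The proof of Lemma S3 shows that the coefficients of $\Lambda_j$ are universal linear combinations of means of excess $j$. By (S.9) and (S.10), $G_j(1)$ is therefore a known function in $\mathcal P_j$, for each $\Upsilon$ used below.

We claim that adding $\varepsilon^jb(\widehat{\mathsf M}_n)$ to $\Upsilon(F_n)$, with $j\ge1$, leaves $G_i$ unchanged for $i<j$ and adds $\Psi'(\Upsilon(\mu))\,b(\mathsf M)$ to $G_j(1)$.

Give each coordinate of $\sigma$ the excess of its coordinate in $Z$, with excess zero for $J$. By Lemma S3, a monomial of $\Lambda_i$, $i\ge1$, has excess at most $i$ in $\sigma$. Equality occurs only for the linear terms $\mathrm i\sigma_l\mathsf M_l$ with $r_l-2=i$. So $Q_i$ has excess at most $i$. The terms with equality are those of
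$$\exp\Big(\mathrm i\sum_{r_l>2}\varepsilon^{r_l-2}\sigma_l\mathsf M_l\Big).$$
In (S.10), they amount to Taylor expansion of the test function evaluated at the shifted point $\mu_\varepsilon$, whose positive-excess coordinates are $\varepsilon^{r_l-2}\mathsf M_l$.

The change in $\Upsilon$ affects only derivatives at $\mu$ of total excess at least $j$. Thus the lower coefficients are unchanged. The change in $G_j(1)$ is the coefficient of $\varepsilon^j$ in
$$\Psi\big(\Upsilon(\mu_\varepsilon)+\varepsilon^jb(\mathsf M)\big)-\Psi\big(\Upsilon(\mu_\varepsilon)\big),$$
which proves the claim.

Start from $\Upsilon(F_n)=\hat z_{1-\varrho}$. For $j=1,\dots,m$, compute $G_j(1)$ for the current critical value and add the correction given by
$$b_j=-G_j(1)/\Psi'(z_{1-\varrho})\in\mathcal P_j .$$
At the end, $G_0(1)=1-\varrho$ and $G_1(1)=\dots=G_m(1)=0$. Apply Theorem 3.4. ∎

### S1.5 Proof of Theorem 3.3

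#### Step 1: an exact formula

Take $h(v,v')=\mathsf g(v)+v'$, where $\mathsf g$ is odd with bounded first and second derivatives. Let $v$ have an even density $\mathsf f$, and let $v'$ be an independent standard normal variable. Write $\mathsf p_n(\mathsf g,\mathsf f)=\mathbb P(nR_n\le z)$.

If $0$ is interior to the convex hull of the range of $h$, then $nR_n=2\sup_u\sum_i\psi_u(X_i)$ [8, Proposition 3]. This applies here. For $\lambda>0$, define
$$\mathcal H_\lambda\mathsf g(v)=\inf_y\Big\{\mathsf g(y)+\frac{(y-v)^2}{2\lambda}\Big\},\qquad b(\mathbf v)=\inf_{u>0}\Big\{\frac z{2u}+\frac u2-\varepsilon\sum_i\mathcal H_{\varepsilon u}\mathsf g(v_i)\Big\}.$$
Then $nR_n\le z$ exactly when $\varepsilon\sum_iv_i'\in[-b(-\mathbf v),b(\mathbf v)]$. This interval is nonempty, because $\mathcal H_\lambda\mathsf g\le\mathsf g$ and $\mathsf g$ is odd. By symmetry, with $\Phi$ the standard normal distribution function,
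$$\mathsf p_n=2\,\mathbb E\,\Phi(b(\mathbf v))-1.\tag{S.12}$$
For fixed $n$, this is continuous in $\mathsf g$ for the uniform distance and in $\mathsf f$ for the $L^1$ distance.

#### Step 2: one oscillating perturbation

Suppose that $\mathsf g_0$ and $\mathsf f_0>0$ are smooth, have the symmetries above, and agree with $v$ and $\varphi$ outside a compact set. Let $\chi\ne0$ be smooth, even and compactly supported, with $\mathsf g_0(v)=v$ near its support.

Fix a small $a>0$, a constant $\kappa>0$ and an integer $l\ge1$. Put $\omega=\kappa\sqrt N$ and $n=l^2N$, and define
$$\tilde{\mathsf g}=a\omega^{-k}\chi\sin\omega v,\qquad\tilde{\mathsf f}=a\omega^{-s-1}(\chi\sin\omega v)',\qquad\mathsf g=\mathsf g_0+\tilde{\mathsf g},\qquad\mathsf f_\pm=\mathsf f_0\pm\tilde{\mathsf f}.$$
Then $\mathsf g$ is odd and $\mathsf f_\pm$ are even densities. Let $V_0=1+\int\mathsf g_0'^2\mathsf f_0$ and $u_0=\sqrt{z/V_0}$. We claim that, as $N\to\infty$,
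$$\mathsf p_n(\mathsf g,\mathsf f_+)-\mathsf p_n(\mathsf g,\mathsf f_-)=C_0N^{-m/2}\{l\sin(\kappa u_0/l)+o(1)\},\tag{S.13}$$
where $C_0>0$ does not depend on $l$.

Replace $\mathsf f_-$ by $\mathsf f_+$ one observation at a time in (S.12). The left side of (S.13) becomes
$$4\sum_{i=1}^n\int\mathbb E[\Phi(b)\mid v_i=v]\,\tilde{\mathsf f}(v)\,dv,$$
where each of the other observations has density $\mathsf f_+$ or $\mathsf f_-$.

For $v\in\operatorname{supp}\chi$ and bounded $u$, completing the square gives
$$\mathcal H_{\varepsilon u}\mathsf g(v)=v-\varepsilon u/2+\tilde{\mathsf g}(v-\varepsilon u)+O(\varepsilon^{2k-1}).$$
Let $b^0$ be $b$ with this summand replaced by $v-\varepsilon u/2$. It depends on $v$ only through the additive term $-\varepsilon v$. Repeated integration by parts therefore shows that $\int\mathbb E\Phi(b^0)\,\tilde{\mathsf f}\,dv$ is negligible.

We have $0\le\mathsf g-\mathcal H_\lambda\mathsf g\le C\lambda$, so the minimizers defining $b$ and $b^0$ lie in a fixed compact subset of $(0,\infty)$. Also $\mathcal H_\lambda\mathsf g=\mathsf g-\lambda\mathsf g'^2/2+O(\lambda^2)$. By the law of large numbers, both minimizers converge in probability to $u_0$. By the central limit theorem, $b^0$ converges in law to $\mathcal N(\sqrt{zV_0},\int\mathsf g_0^2\mathsf f_0)$, so $\mathbb E\varphi(b^0)\to c_*>0$. These limits are uniform in $i$ and $v$.

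Comparing the two objectives at their minimizers gives
$$b-b^0=-\varepsilon a\omega^{-k}\{\chi(v)\sin(\omega v-\kappa u_0/l)+o_p(1)\},$$
where the $o_p(1)$ term is bounded. Finally,
$$\tilde{\mathsf f}=a\omega^{-s}(\chi\cos\omega v+o(1)),\qquad\int\chi^2\sin(\omega v-\vartheta)\cos\omega v\,dv\to-\tfrac12\|\chi\|_2^2\sin\vartheta .$$
This proves (S.13), with $C_0=2a^2c_*\kappa^{-m-1}\|\chi\|_2^2$.

#### Step 3: superposition

Choose $\pi_1=1,\pi_2,\dots,\pi_{m+2}$ with $\sum_l\pi_ll^{-j}=0$ for $0\le j\le m$, and set
$$\mathcal D_N=\sum_l\pi_l\,\mathsf p_{l^2N}.$$
If the limsup in Theorem 3.3 were finite for some $c_0,\dots,c_m$, then $\mathcal D_N=O(\tau_NN^{-m/2})$.

The function $\kappa\mapsto\sum_l\pi_l\,l\sin(\kappa u_0/l)$ has distinct frequencies, so it is nonzero for some $\kappa>0$. For this $\kappa$ and all large $N$, (S.13) shows that at least one choice of sign gives $|\mathcal D_N|\ge cN^{-m/2}$.

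We finish with a gliding-hump construction. Start from $\mathsf g(v)=v$ and $\mathsf f=\varphi$. Choose nonzero even bumps $\chi_j$ with pairwise disjoint compact supports in $\{1<|v|<2\}$. At stage $j$, take $a_j>0$ so small that the following hold for all $\omega\ge1$:

- $\|\tilde{\mathsf g}\|_{C^k}+\|\tilde{\mathsf f}\|_{C^s}\le2^{-j}/100$;
- for each $i<j$, the perturbation changes $\mathcal D_{N_i}$ by at most $2^{-j}\tau_{N_i}N_i^{-m/2}$.

Then choose $\kappa$, a large $N_j>N_{j-1}$ and a sign so that $|\mathcal D_{N_j}|\ge j\tau_{N_j}N_j^{-m/2}$. This is possible because $\tau_N\to0$.

In the limit, $\mathsf g\in C^k$ is odd with bounded derivatives. The density $\mathsf f\in C^s$ is even, positive and equal to $\varphi$ outside $[-2,2]$. Assumptions 2.1–2.3 hold with $M(x)=C(1+|x|)$ and every $q$. Since $|\mathcal D_{N_j}|\ge(j-1)\tau_{N_j}N_j^{-m/2}$ for all $j$, the theorem follows. ∎

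## References

1. A. Almudevar, C. Field and J. Robinson. The density of multivariate M-estimates. *Ann. Statist.* 28 (2000), 275–297.
2. G. J. Babu and Z. D. Bai. Edgeworth expansions of a function of sample means under minimal moment conditions and partial Cramér's condition. *Sankhyā A* 55 (1993), 244–258.
3. Z. D. Bai and C. R. Rao. Edgeworth expansion of a function of sample means. *Ann. Statist.* 19 (1991), 1295–1315.
4. O. E. Barndorff-Nielsen and P. Hall. On the level-error after Bartlett adjustment of the likelihood ratio statistic. *Biometrika* 75 (1988), 374–378.
5. L. E. Baum and M. Katz. Convergence rates in the law of large numbers. *Trans. Amer. Math. Soc.* 120 (1965), 108–123.
6. V. Bentkus, F. Götze and W. R. van Zwet. An Edgeworth expansion for symmetric statistics. *Ann. Statist.* 25 (1997), 851–896.
7. R. N. Bhattacharya and J. K. Ghosh. On the validity of the formal Edgeworth expansion. *Ann. Statist.* 6 (1978), 434–451.
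8. J. Blanchet, Y. Kang and K. Murthy. Robust Wasserstein profile inference and applications to machine learning. *J. Appl. Probab.* 56 (2019), 830–857.
9. T. K. Chandra and J. K. Ghosh. Valid asymptotic expansions for the likelihood ratio statistic and other perturbed chi-square variables. *Sankhyā A* 41 (1979), 22–47.
10. C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* 5 (1966), 210–216.
11. H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93 (1959), 418–491.
12. P. Hall. Inverting an Edgeworth expansion. *Ann. Statist.* 11 (1983), 569–576.
13. S. He and H. Lam. Higher-order expansion and Bartlett correctability of distributionally robust optimization. arXiv:2108.05908.
14. S. Lin, J. Blanchet, P. Glynn and V. A. Nguyen. Wasserstein projection tests: higher-order asymptotics and connections to empirical likelihood. arXiv:2408.11753.
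15. S. V. Nagaev. Large deviations of sums of independent random variables. *Ann. Probab.* 7 (1979), 745–789.
16. N. Sauldubois. Higher-order sensitivity analysis of Wasserstein and adapted Wasserstein distributionally robust optimization problems. arXiv:2609.25345.
17. S. Schennach and V. Starck. Optimally-transported generalized method of moments. arXiv:2511.05712.
18. I. M. Skovgaard. On the density of minimum contrast estimators. *Ann. Statist.* 18 (1990), 779–789.
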